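# Unique Implementation by Joint Simulation When the Device Does Not Know the Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint simulation of AI agents makes cooperation an equilibrium of a one-shot game, but defection, miscoordination and extortion remain equilibria too. We show that a simulation device can remove this multiplicity without knowing the payoffs, making payments, or restricting anybody's action. It only runs the agents as black boxes and decides what each of them privately sees. Fix finite action sets, a prior over preferences, and any measurable rule that gives every player strictly more than their maxmin value. Assume that the players know the payoffs and that no two of them have equivalent utility functions. For every $\varepsilon>0$, we construct one device, with a finite expected number of simulations, that works on a set of games of prior probability at least $1-\varepsilon$. In each of these games, trembling-hand perfect equilibria exist and all of them produce exactly the outcome prescribed by the rule. Here trembles are over whole programs. The result persists when agents get independent, boundedly informative cues about whether they are simulated. It fails for devices of bounded depth, and for devices that never show an agent the same thing twice, including the original recursive joint simulation.

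## 1 Introduction

An AI agent can be copied and tried out before it acts. If it cannot tell a trial from the real occasion, its behaviour in the trial says something about what it will do, and other agents can respond. Kovarik, Oesterheld and Conitzer (2024) formalise this idea as *recursive joint simulation* (RJS). They prove that RJS is equivalent to an infinitely repeated game, and so obtain a folk theorem.

A folk theorem says that cooperation is possible. Someone who builds a simulation device wants to know that cooperation will happen. In this paper, we ask whether a device can provide that guarantee.

To see the difficulty, consider two agents playing Chicken, and suppose that we want a fair compromise. A first attempt is to test in simulation whether the agents follow instructions. The device recommends the compromise if both do, and a punishment if only one does. This can make obedience an equilibrium. But it is still an equilibrium for one agent always to dare and the other always to swerve. Neither agent looks at the device, which seems to leave it with no means of influence. There is also a second problem. The builder of the device may not know the payoffs, and so cannot tell which outcome is fair or which is a punishment. If the device asks, the agents may agree on a lie.

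We show that both problems can be solved. The only departure from rational play that we need is an arbitrarily small chance that a player deploys an unintended program, drawn from an arbitrary distribution with full support. Some unintended programs are willing to do almost anything they are told, and a long series of simulations can identify them. Using them, the device offers each rational agent a tiny reward for being obedient and for describing its own preferences. This reward settles the agents' behaviour in some very rare situations. Those situations then give the device real rewards and penalties, with which it settles behaviour in more common situations, and so on.

The result (Theorem 1) applies to any measurable, strictly individually rational rule, provided that the players know the payoffs and no two have equivalent utilities. A single device with private messages makes the rule's outcome the only perfect equilibrium outcome, in all games outside a set of arbitrarily small prior probability. There may be a continuum of games, the rule may be discontinuous, and two players suffice. In particular, the device can select the Nash bargaining solution without being told what it is.

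### Outline

Section 2 discusses earlier work, and Section 3 fixes the solution concepts. Section 4 states the main theorem, describes the device and sketches the argument. Section 5 shows that absentmindedness and unbounded depth are both necessary. Section 6 treats imperfect simulations and the limits of the result, and Section 7 concludes. Appendix A contains the detailed proofs.

## 2 Related work

Our starting point is the model of Kovarik et al. (2024). We change it by letting the device decide what each agent is shown, where their device shows everybody all deeper simulations. Related folk theorems hold for programs that read each other's code (Tennenholtz 2004) and for programs that simulate each other using shared randomness (Cooper, Oesterheld and Conitzer 2025, building on Oesterheld 2019). These theorems establish that an outcome occurs in some equilibrium. Chen, Ghersengorin and Petersen (2024) show how a principal can screen and discipline a single agent through tests that it cannot distinguish from deployment. We use repeated tests for both purposes.

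Uniqueness is the subject of implementation theory. The closest results are those of Abreu and Matsushima (1992, 1994), who obtain approximate implementation by iterated strict dominance, and exact implementation by iterated weak dominance with small fines. We borrow three of their ideas: eliciting a player's own preferences through a rarely used lottery, checking other reports against these self-reports, and splitting a decision into many small parts while penalising the first deviator. Sjöström (1993) studies implementation in perfect equilibrium. In all this work the mechanism chooses the outcome, an assumption questioned by Hurwicz (2008). Our device can only make suggestions, so every penalty must itself be something the agents choose to carry out. The non-equivalence condition, and its use to obtain player-specific penalties, come from Abreu, Dutta and Smith (1994).

Other approaches give an outside party money or control. Monderer and Tennenholtz (2004) steer play by promising payments, and Bergemann, Koh and Morris (2026) study reward design for AI agents. The mediator of McAleer et al. (2021) acts on behalf of players who delegate to it.

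Finally, Aumann and Sorin (1989) and Anderlini (1999) use small probabilities of unintended strategies to select the efficient outcome in games of common interest. Our argument starts from the same kind of perturbation, but covers conflicting interests. To our knowledge, no earlier result gives unique implementation of general rules by a party that has neither the payoffs, nor transfers, nor control of any action.

## 3 Background

### 3.1 Normal-Form Games

There are $n\ge2$ players with finite action sets $A_i$. Write $A=\prod_iA_i$ and $m=|A|$. An **outcome** is a lottery $\mu\in\Delta(A)$, and utilities extend linearly to outcomes.

Utility functions are **equivalent** if they differ by a positive affine transformation. Each non-constant utility function is equivalent to exactly one element of
$$\mathbb S=\Big\{z\in\mathbb R^A:\ \sum_a z(a)=0,\ \|z\|=\tfrac12\Big\},$$
where the norm is Euclidean. We therefore identify a **game** with a point $u\in\mathbb S^n$. Any two payoffs then differ by at most $1$.

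Player $i$'s **maxmin value** is
$$\underline v_i(u)=\max_{\xi\in\Delta(A_i)}\min_{a_{-i}}u_i(\xi,a_{-i})=\min_{\pi\in\Delta(A_{-i})}\max_{a_i}u_i(a_i,\pi).$$
An outcome $\mu$ is **strictly individually rational** if $u_i(\mu)>\underline v_i(u)$ for all $i$.

For $z\in\mathbb S$, let $\lambda(z)$ be the lottery that gives $a$ probability $(1+z(a))/m$. This is a spherical scoring rule:
$$u_i(\lambda(z))=\frac{\langle u_i,z\rangle}{m}=\frac1{4m}-\frac{\|u_i-z\|^2}{2m}.\tag{1}$$

### 3.2 Trembles and Dominance

Consider a game with compact metric strategy sets $\Sigma_i$ and continuous payoffs. A **perturbation** consists of numbers $\eta_i\in(0,1)$ and full-support distributions $\tau_i$ on $\Sigma_i$. In the perturbed game, each player's chosen strategy is independently replaced, with probability $\eta_i$, by a draw from $\tau_i$.

A **perfect equilibrium** is a weak limit of mixed Nash equilibria of perturbed games in which $\max_i\eta_i\to0$ (Selten 1975; cf. Simon and Stinchcombe 1995). Every game with compact metric strategy sets and continuous payoffs has a mixed Nash equilibrium (Glicksberg 1952). By weak compactness, perfect equilibria therefore exist.

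A **round of elimination** removes each strategy for which some element of $\Sigma_i$ does strictly better against all remaining strategy profiles of the opponents. A strategy **survives** if no round removes it. By induction on the rounds, every strategy in the support of a Nash equilibrium survives.

## 4 Joint Simulation with Screens and Unique Implementation

**Definition 1 (Device).** A **device** has a countable set of **screens** for each player. Each screen has a finite set of answers. Some screens are **action screens**, whose answer set is $A_i$.

The device first draws a random seed, which determines a finite **depth** $T$. It then runs $T$ joint simulations, resolving the deepest first, followed by the real interaction. At each level, each agent privately sees a screen determined by the seed and the answers at deeper levels. The real agents see action screens, and only their answers enter the payoffs.

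A **program** $\sigma_i$ assigns a distribution over answers to each screen of player $i$. All instances of an agent use the same program and randomise independently. The players know $u$ when they choose their programs. The device does not receive $u$.

The set $\Sigma_i$ of programs is compact and metrisable in the product topology. For a fixed seed, payoffs are polynomials in finitely many coordinates, so expected payoffs are continuous by dominated convergence. The original RJS is the device in which $T$ is geometric and the screen is the list of all deeper action profiles.

**Definition 2 (Forcing).** A device **forces** $\mu$ in the game $u$ if there are a **threshold** $\eta_0>0$ and closed sets $C_i\subseteq\Sigma_i$ such that:

1. every profile in $\prod_iC_i$ produces the outcome $\mu$;
2. under every perturbation with $\max_i\eta_i\le\eta_0$, all surviving programs of each player $i$ lie in $C_i$.

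By Section 3.2, perfect equilibria then exist, and all of them produce exactly $\mu$.

**Theorem 1 (Unique implementation).** *Let $P$ be a Borel probability measure on $\mathbb S^n$, and let $f:\mathbb S^n\to\Delta(A)$ be Borel. Suppose that for $P$-almost every $u$, the functions $u_1,\dots,u_n$ are pairwise distinct and $f(u)$ is strictly individually rational. Then for every $\varepsilon>0$ there are a device of finite expected depth and a set of games of probability at least $1-\varepsilon$ such that the device forces $f(u)$ in every game $u$ of that set. One threshold serves all these games.*

The proof is in Section 4.1. We first explain the role of the hypotheses.

- No device can push a player below $\underline v_i$, since the player can use a maxmin strategy on every action screen.
- Distinctness cannot simply be dropped. If all players have the same utility, a maximiser of the common payoff is an equilibrium of each perturbed game. Some perfect equilibrium therefore attains the largest payoff, and nothing lower can be forced.
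- Perfect equilibrium cannot be replaced by Nash equilibrium. Ignoring the screens and playing a Nash equilibrium of $u$ is always a Nash equilibrium.

**Corollary 3.**

*(a) Take finitely many games, each with pairwise distinct $u_i$, and a strictly individually rational outcome for each. One device forces the chosen outcome in all of them.*

*(b) Suppose that $P$-almost every game has pairwise distinct $u_i$ and some strictly individually rational outcome. For every $\varepsilon>0$, one device forces the Nash bargaining solution with disagreement point $\underline v(u)$ on a set of games of probability at least $1-\varepsilon$. In these games, every perfect equilibrium is Pareto efficient.*

*Proof.* For (a), take $P$ uniform on the games and $\varepsilon$ smaller than each atom. For (b), let $f(u)$ be the least-norm maximiser of $\prod_i(u_i(\mu)-\underline v_i(u))$ among outcomes with all factors nonnegative. This rule is Borel by the measurable maximum theorem. ∎

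### 4.1 Reduction to Finitely Many Types

**Definition 4 (Table).** Let $\ell\in(0,1)$. An **$\ell$-table** gives each player a nonempty finite family $\mathcal T_i$ of **types**. These are pairwise disjoint nonempty compact subsets of $\mathbb S$ of diameter at most $\ell/(4m)$. For each $t\in\mathcal T=\prod_i\mathcal T_i$, the table specifies a target $\mu_t\in\Delta(A)$, threats $\pi^i_t\in\Delta(A_{-i})$ and penalties $\rho^i_t\in\Delta(A)$.

The table **covers** $u$ with type profile $t$ if, for all $i$ and $j\ne i$, we have $u_i\in t_i$ and
$$u_i(\mu_t)\ge\max_{a_i}u_i(a_i,\pi^i_t)+2\ell,\tag{2}$$
$$\min\{u_i(\mu_t),\,u_i(\rho^j_t)\}\ge u_i(\rho^i_t)+\ell.\tag{3}$$

**Lemma 5.** *Under the hypotheses of Theorem 1, there are $\ell\in(0,1)$, a sequence of $\ell$-tables indexed by $b\ge0$, and positive weights $w_b$ summing to one, with the following property. On a set of probability at least $1-\varepsilon$, every game $u$ is covered by every table, and the corresponding targets $f_b(u)$ satisfy $\sum_bw_bf_b(u)=f(u)$.*

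*Proof sketch.* We write $f$ as a countable mixture of finite-valued rules that are all close to $f$. After discarding a set of small measure, the level sets of each of these rules are a positive distance apart. Sufficiently small types then determine its value. ∎

**Proposition 6.** *For every $\ell$-table there is a device that forces $\mu_t$ in every game covered with type profile $t$. The threshold, and a finite bound on the expected depth, depend only on $n$, $A$ and $\ell$.*

*Proof of Theorem 1.* Take the tables of Lemma 5 and their devices $\mathcal D_b$ from Proposition 6, with disjoint sets of screens. Let $\mathcal D$ run $\mathcal D_b$ with probability $w_b$. Its expected depth is finite.

Payoffs under $\mathcal D$ are the $w_b$-weighted sum of payoffs under the $\mathcal D_b$. The $b$-th term depends only on the restrictions of the programs to the screens of $\mathcal D_b$. Taking marginals turns a perturbation for $\mathcal D$ into one for $\mathcal D_b$, with the same $\eta_i$.

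If a program survives $h$ rounds under $\mathcal D$, its restriction survives $h$ rounds under $\mathcal D_b$. This follows by induction on $h$, since a dominated restriction can be replaced without changing the other terms. Let $C_i$ consist of the programs whose restriction lies in the corresponding closed set for every $b$. Then $C_i$ is closed and contains all survivors under the common threshold. Every profile in $\prod_iC_i$ produces $\sum_bw_bf_b(u)=f(u)$. ∎

### 4.2 The Device for a Table

**Constants.** The parameter $L$ equals $1$ for now. We carry it through the proofs because Section 6.1 uses larger values. Set
$$\gamma=\frac{\ell}{2m},\qquad N=\Big\lceil \frac L\gamma\Big\rceil,\qquad r=N+1+L,\qquad \kappa=\frac{\ell^2}{32nr},$$
$$M=\Big\lceil\frac{2n^2r^2}{\kappa\ell}\Big\rceil,\qquad\beta=\frac{\kappa}{3n},\qquad\eta_0=\frac{\ell}{16nM}.$$
Let $d\in(0,1]$ be a lower bound on the distance between distinct types of any one player. Set
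$$c=\frac{\gamma d^2}{4m},\qquad\theta=\frac{c}{4r^2},\qquad g_k=\beta\,2^{-k}e^{\theta k}\quad(k\ge1).$$
Since $e^\theta\le4/3$, we have $\sum_kg_k\le2\beta$ and $\sum_kkg_k\le6\beta$.

Choose a finite set $Z_i$ inside the union of player $i$'s types, such that every point of a type is within $c/3$ of a point of $Z_i$ in that type. For $z\in Z_i$, fix a maximiser $a^*(z)$ of $z$. Writing $\delta_a$ for the point mass at $a$, put
$$\nu(z)=(1-\gamma)\,\delta_{a^*(z)}+\gamma\,\lambda(z).$$

**Screens.** Each player's screens form disjoint **groups** $R_k$ for $k\ge0$, and $S_{k,s}$ for $k\ge1$ and $1\le s\le M$. We call $k$ the **rank**. For each action $a_i$, every group contains an action screen, called an **order**, whose correct answer is $a_i$. Every group also contains one question:

| Group | Question | Answers | Correct if the type profile is $t$ |
|---|---|---|---|
| $R_0$ | Do you volunteer? | yes, no | no |
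| $R_k$, $k\ge1$ | What is your utility function? | $Z_i$ | any $z\in t_i$ |
| $S_{k,s}$ | What is the type profile? | $\mathcal T$ | $t$ |

To take a **sheet** of a group from an agent is to simulate the agent once on each screen of the group. The other agents' answers in these simulations are ignored. To **issue** a lottery on a group is to draw $a$ from the lottery and show each real agent $i$ the order $a_i$ from that group.

**Procedure.** The device selects one of three kinds of **mode**.

*Step 1.* It makes at most one **attempt**, choosing the pair $(k,i)$ with probability $g_k$. In this attempt it takes $k$ sheets of $R_0$ from each $j\ne i$. The attempt succeeds if all these sheets answer "yes" and obey all orders. In that case the device runs Gift$(k,i)$.

*Step 2.* If there is no successful attempt, it draws $k\ge1$ with probability $2^{-k}$. With probability $\kappa$ it runs Review$(k)$. Otherwise it runs Session$(k,s)$ for a uniformly random $s$.

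Step 2 is reached with probability at least $1-2n\beta\ge1/2$, whatever the programs are. The modes are as follows.

**Gift$(k,i)$.** Take $N+1$ sheets of $R_k$ from $i$. If one of the first $N$ disobeys an order, draw $a$ uniformly from $A$. Otherwise draw $a$ from $\nu(z)$, where $z$ is reported on the last sheet. Show $i$ the order $a_i$ from $R_k$, and each $j\neq i$ the order $a_j$ from $R_0$.

**Review$(k)$.** Take one sheet of $R_k$ from each agent, and let $t'$ be the type profile of the reported utility functions. Take one sheet of each of $S_{k,1},\dots,S_{k,M}$ from each agent, and judge it as if the type profile were $t'$. If all answers are correct, issue $\mu_{t'}$ on $R_k$. Otherwise find the least $s$ with an error, choose $j$ uniformly among the agents who erred at $s$, and issue $\rho^j_{t'}$ on $R_k$.

**Session$(k,s)$.** Take $N$ sheets of $S_{k,s}$ from each agent. An agent **backs** $t'$ if all its sheets report $t'$ and obey all orders. All real orders in this mode come from $S_{k,s}$.

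- Suppose that everybody backs the same $t'$. With probability $\ell$, make a **spot check**: choose $j$ uniformly and take one sheet of $R_{k-1}$ from $j$. If this sheet has an error as judged by $t'$, issue $\rho^j_{t'}$. If it has none, or if no check is made, issue $\mu_{t'}$.
- Otherwise, whenever all agents other than some $i$ back the same $t'$, draw their orders from $\pi^i_{t'}$. For $n\ge3$ there is at most one such $i$. For $n=2$ there may be two, and the two draws are independent. Any order not yet specified is a fixed default.

We let the device take all the sheets that its initial random choices could require. The depth is then determined by the seed, as Definition 1 demands.

### 4.3 Why the Device Works

Fix a game $u$ covered with type profile $t$, and a perturbation with $\max_i\eta_i\le\eta_0$. From now on, "correct" refers to the true $t$. A group is **settled** if all remaining programs of all players answer all its screens correctly with probability one.

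**Lemma 7.** *There is $k^*\ge1$ such that the first round of elimination settles every $R_k$ with $k\ge k^*$.*

*Proof sketch.* Outside gifts, $R_k$ is used with probability $O(2^{-k})$. Opponents who are far from obedient also let an attempt succeed with probability only $O(2^{-k})$. Obedient volunteers, whom the trembles supply, let it succeed exponentially more often. When facing them, it pays to obey and to report correctly. ∎

**Lemma 8.** *Let $k\ge1$. If $R_k$ and $S_{k,1},\dots,S_{k,s-1}$ are settled, the next round settles $S_{k,s}$.*

*Proof sketch.* If the opponents are correct on $S_{k,s}$, the session itself deters errors. If they are not, then $s$ is where the review finds its first error, and being correct shifts the penalty to somebody else. This outweighs any loss in the session, which is only one of $M$. ∎

**Lemma 9.** *Let $k\ge0$. If $S_{k+1,1},\dots,S_{k+1,M}$ are settled, the next round settles $R_k$.*

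*Proof sketch.* Together, the sessions of rank $k+1$ are much more likely than the review of rank $k$. Their spot checks therefore outweigh any benefit from an error on $R_k$. ∎

*Proof of Proposition 6.* By Lemmas 7 and 8, all groups of rank at least $k^*$ are settled after $M+1$ rounds. Alternating Lemmas 9 and 8 then settles the lower ranks in decreasing order, ending with $R_0$.

The programs that are correct on all groups form a closed set. Under such programs no attempt succeeds, and every review and session issues $\mu_t$, which is obeyed.

An attempt of rank $k$ takes at most $nk$ sheets. Each mode takes at most $n(M+N+1)$ sheets, and each sheet needs at most $m+1$ simulations. Since $\sum_kkg_k\le6\beta$, the expected depth is bounded as claimed. ∎

## 5 Why Absentmindedness and Unbounded Depth Are Needed

Call a device **absentminded** if it can show an agent the same screen twice in one run (cf. Piccione and Rubinstein 1997). The original RJS is not absentminded, whatever the distribution of its depth, because the displayed histories have different lengths. Kovarik et al. (2024) use this feature to extend their equivalence with repeated games to the agents' own point of view. The next result shows that the same feature prevents equilibrium selection.

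Consider the Stag Hunt in which Hare always pays $0$, while Stag pays $1$ against Stag and $-1$ against Hare. By Corollary 3(a), some device forces (Stag, Stag).

**Proposition 10.** *If a device is not absentminded, or if its depth is bounded, then the Stag Hunt played with that device has a perfect equilibrium with outcome (Hare, Hare).*

*Proof sketch.* An agent will risk Stag only if the device can identify an opponent who is likely to play it. For suitable trembles, this is impossible without testing the very screen that will be used in reality. It is also impossible with a bounded number of tests. ∎

So the selection in Theorem 1 depends on something that a repeated game with perfect recall lacks: the ability to put an agent in the same situation many times.

## 6 Two Objections

### 6.1 What if agents can partly recognise a simulation?

Suppose that each instance of agent $i$ sees a **cue** from a finite set in addition to its screen, and that programs may depend on the cue. Cues are independent across instances and agents. Their distribution is $Q_i$ in simulations and $Q'_i$ in reality.

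**Proposition 11.** *Suppose that each $Q_i$ has full support and $Q_i'\le LQ_i$, where $L\geq1$. Then Theorem 1 remains true, with a device that depends on the cue distributions only through $L$.*

Thus the agents may be very good at recognising reality, provided that no cue is conclusive. The construction compensates by running more tests.

### 6.2 Is the solution concept too demanding?

The elimination argument is long, and its early steps rest on very small payoff differences. Glazer and Rosenthal (1992) question the plausibility of such arguments for Abreu–Matsushima mechanisms, and their concern applies here. Theorem 1 concerns exact optimisers and makes no claim about approximate equilibria.

It also matters that players choose whole programs in advance and tremble over whole programs. If each instance merely made rare independent mistakes, Hare would remain a best response in the Stag Hunt. We do not claim uniqueness for agents who re-optimise one instance at a time using self-locating beliefs.

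Finally, the device must be trusted to follow its procedure and to keep screens private. The theorem applies to unfair rules as well as fair ones, so control of such a device is a substantial power.

## 7 Conclusion

A simulation device can select an outcome as well as sustain it. For informed players with non-equivalent utilities, any measurable, strictly individually rational rule can be implemented exactly in all perfect equilibria, outside a set of games of arbitrarily small prior probability. The device needs neither the payoffs nor any means of enforcement.

Several questions remain. We do not know whether the exceptional set can be removed for natural rules such as the Nash bargaining solution. We also do not know which rules can be forced with public screens, or when players are uncertain about each other's payoffs.

## Appendix A: Proofs

### A.1 Proof of Lemma 5

We may assume $\varepsilon<1$. Choose $\alpha\in(0,1]$ so that the set
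$$\Omega=\{u:\ \|u_i-u_j\|\ge\alpha\text{ and }u_i(f(u))\ge\underline v_i(u)+\alpha\text{ for all }i\ne j\}$$
has probability at least $1-\varepsilon/2$. Put $\ell=\alpha^3/(16m)$ and $w_b=\frac1m(1-\frac1m)^b$.

*Decomposing the rule.* Every lottery on $A$ has an atom of mass at least $1/m$. Remove mass $1/m$ from the first such atom in a fixed ordering, renormalise, and repeat. This gives Borel maps $\phi_b:\Omega\to A$ with $f=\sum_bw_b\delta_{\phi_b}$. Choose $B$ with $(1-1/m)^B\le\alpha/2$, and let
$$f_b=\sum_{h<B}w_h\delta_{\phi_h}+(1-1/m)^B\,\delta_{\phi_{B+b}}.$$
Each $f_b$ takes finitely many values, and $\sum_bw_bf_b=f$. Each $f_b$ is within total variation distance $\alpha/2$ of $f$. Hence $u_i(f_b(u))\ge\underline v_i(u)+\alpha/2$ on $\Omega$.

*Choosing types.* Fix $b$. By inner regularity, choose a compact subset of each level set of $f_b$, so that their union $K$ satisfies $P(\Omega\setminus K)\le\varepsilon2^{-b-3}$. For some $d_0>0$, distinct ones among these compact sets are more than $d_0$ apart in the metric $\max_i\|u_i-u_i'\|$.

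Partition $\mathbb S$ into finitely many Borel sets of diameter at most $\min\{d_0,\ell/(4m)\}$. For each player, shrink these to compact subsets, and take the nonempty ones as types. By inner regularity of the marginals of $P$, we can arrange that the probability that some $u_i$ lies in no type is at most $\varepsilon2^{-b-3}$. The rule $f_b$ is constant on each set $K_t=K\cap\prod_it_i$.

*Filling in the table.* If $K_t$ is empty, choose the entries arbitrarily. Otherwise pick $\hat u\in K_t$. Let $\mu_t=f_b(\hat u)$, and let $\pi^i_t$ attain $\underline v_i(\hat u)$. Then (2) holds at $\hat u$ with margin $\alpha/2\ge3\ell$ in place of $2\ell$.

Let $a^i$ minimise $\hat u_i$, and set
$$\rho^i_t=(1-\tfrac\alpha4)\,\delta_{a^i}+\tfrac\alpha4\,\lambda(-\hat u_i).$$
By (1), for $j\ne i$,
$$\hat u_i(\rho^j_t)-\hat u_i(\rho^i_t)\ge\frac\alpha4\cdot\frac{\|\hat u_i-\hat u_j\|^2}{2m}\ge2\ell.$$
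Moreover,
$$\hat u_i(\rho_t^i)\le\underline v_i(\hat u)+\alpha/4\le\hat u_i(\mu_t)-\alpha/4\le\hat u_i(\mu_t)-2\ell.$$
For $u\in K_t$, every payoff differs from that of $\hat u$ by at most $\ell/2$. So (2) and (3) hold at $u$, and the target is $f_b(u)$.

The total probability discarded is at most $\varepsilon/2+\sum_b\varepsilon2^{-b-2}=\varepsilon$. ∎

### A.2 Repairs

A sheet is **faulty** if it contains an incorrect answer. Let $x_j(X)$ be the probability that a simulated sheet of group $X$ from agent $j$ is faulty.

We think of a real agent as filling in an independent **real sheet**, with an answer to every order in the group, from which its action is read off. The proofs use only the following link between simulation and reality.

> $(*)$ A real sheet disobeys some order with probability at most $L$ times the corresponding probability for a simulated sheet of the same group.

Without cues, this holds with $L=1$.

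The **repair** of a program on $X$ replaces each incorrect answer on $X$ by a fixed correct answer, and changes nothing else. For the question in $R_k$ with $k\ge1$, the fixed answer is a point $z^*\in Z_i\cap t_i$ with $\|z^*-u_i\|\le c/3$. The **gain** is player $i$'s expected payoff after repairing its own program, minus its expected payoff before. Throughout, write
$$x=x_i(X),\qquad y=\sum_{j\ne i}x_j(X).$$
To settle $X$, it suffices to show that each remaining program with $x>0$ has positive gain against all remaining profiles of the opponents, allowing for their trembles. Player $i$'s own tremble only multiplies the gain by $1-\eta_i$.

A mode uses at most $N+1$ simulated sheets and one real sheet of any group from any agent. So the probability that one of agent $j$'s sheets of $X$ is faulty is at most $r\,x_j(X)$. Couple each sheet with its repaired version. Player $i$'s repair matters only if one of its sheets is faulty. Conditional on any mode, therefore,
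$$|\text{gain}|\le rx.\tag{4}$$

Now compare this gain with the gain against opponents who have also been repaired on $X$. The resulting double difference of payoffs has absolute value at most $2$. It vanishes unless both $i$ and some opponent have a faulty sheet. For fixed programs these two events are independent. Conditional on any mode, therefore,
$$\text{gain}\ \ge\ (\text{gain against repaired opponents})-2r^2xy.\tag{5}$$

Finally, let $p\in[0,1]$ and $F=1-(1-p)^N$. Since $F=p\sum_{h<N}(1-p)^h$ and $\gamma N\ge L$,
$$F\ge p\qquad\text{and}\qquad\gamma F\ge Lp(1-F).\tag{6}$$

### A.3 Proof of Lemma 7

Let $X=R_k$ with $k\ge1$.

*A gift with obedient opponents.* We first show that the gain in Gift$(k,i)$ is at least $cx$ if the opponents obey their real orders. Write
$$\bar u=\max_au_i(a),\qquad W(z)=u_i(\nu(z)),\qquad W^*=(1-\gamma)\bar u+\frac{\gamma}{4m}.$$
We have $u_i(a^*(z))\ge\bar u-2\|u_i-z\|$. Together with (1), this gives three bounds:

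- $W(z^*)\ge W^*-c$;
- $W(z)\le W^*-\gamma d^2/(2m)=W^*-2c$ for every incorrect $z$;
- $W(z)\ge\bar u-2\gamma$ for every correct $z$, since types have diameter at most $\gamma/2$.

By (2), every action of $i$ earns at most $\bar u-2\ell$ against some action profile of the opponents. Against uniformly random actions, $i$ therefore earns at most $\bar u-2\ell/m=\bar u-4\gamma$.

Let $x'$ be the probability that a simulated sheet disobeys an order, and $x''$ the probability of an incorrect report. Then $x=x'+(1-x')x''$. Let $V\ge\bar u-2\gamma$ be the payoff after the repair, and put $F=1-(1-x')^N$.

Before the repair, $i$ is caught disobeying with probability $F$, and then earns at most $V-2\gamma$. Otherwise it earns at most $V-cx''+Lx'$. Using (6) and $c\le\gamma$, the gain is at least
$$2\gamma F+(1-F)(cx''-Lx')\ \ge\ c\big(F+(1-F)x''\big)\ \ge\ cx.$$

*A gift with arbitrary opponents.* Fix the opponents' programs. Let $q_j$ be the probability that a simulated sheet of $R_0$ from $j$ answers "no" or disobeys an order, and let $q=\sum_{j\ne i}q_j$. By $(*)$, some opponent's real sheet disobeys with probability at most $Lq\le rq$. The coupling behind (5) shows that the gain in Gift$(k,i)$ is at least $(c-2r^2q)x$.

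This mode is run with probability $g_k\prod_{j\ne i}(1-q_j)^k$. If $q\le\theta$, its contribution to the overall gain is at least
$$g_k(1-q)^k\,cx/2\ \ge\ 0.\tag{7}$$
If $q>\theta$, then by (4) its contribution is at least
$$-g_ke^{-\theta k}rx=-\beta r\,2^{-k}x.\tag{8}$$

*The other uses of $R_k$.* Player $i$'s group $R_k$ is otherwise used only in Review$(k)$ and in the spot checks of sessions of rank $k+1$. These contribute at least $-\kappa r2^{-k}x$ and $-2^{-k-1}x$, respectively. Since $\beta r+\kappa r\le1/2$, all the negative contributions together are at least $-2^{-k}x$.

*The trembles.* The condition $q<\theta/2$ defines a nonempty open set of opponents' program profiles. So there is a positive probability $\varphi_i$ that all opponents tremble and their programs land in this set. This probability depends neither on $k$ nor on the intended programs. By (7), the gain against any intended programs is at least
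$$2^{-k}x\Big[\varphi_i\,\frac{\beta c}{2}\big((1-\theta/2)e^{\theta}\big)^k-1\Big].$$
Now $(1-\theta/2)e^\theta\ge(1-\theta/2)(1+\theta)>1$. Hence the bracket is positive for all players once $k$ is large enough. ∎

### A.4 Proof of Lemma 8

For this lemma and the next, it suffices to prove two bounds on the overall gain:

- **(I)** it is at least $-2^{-k}x$ against arbitrary opponents' programs;
- **(II)** it is at least $2^{-k}x\,\ell/(8M)$ against remaining opponents' programs.

Indeed, some opponent trembles with probability at most $n\eta_0=\ell/(16M)<1/2$. The two bounds then give a strictly positive gain in the perturbed game whenever $x>0$.

Let $X=S_{k,s}$. This group is used only in Session$(k,s)$ and, for one sheet per agent, in Review$(k)$. By (4), the gain is at least $-2^{-k}(r/M+\kappa)x$. This proves (I).

For (II), let all programs be remaining ones.

*The session.* Suppose first that the opponents are correct on $X$, so that they back $t$ and obey. Let $V$ be $i$'s payoff in the session after the repair. A spot check has probability $\ell$, so $V\ge u_i(\mu_t)-\ell$.

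Before the repair, $i$ fails to back $t$ with probability $F=1-(1-x)^N$. In that event the opponents play $\pi^i_t$, independently of $i$'s order. By (2), $i$ then earns at most $V-\ell$. If $i$ does back $t$, it earns at most $V+Lx$. By (6) and $\gamma\le\ell/2$, the gain is at least
$$\ell F-(1-F)Lx\ \ge\ \ell x/2.$$
By (5), the gain in the session against the actual opponents is at least $(\ell/2-2r^2y)x$.

*The review.* Since $R_k$ is settled, the review finds $t'=t$ and its real orders are obeyed. There are no errors before position $s$. The repair matters only if $i$'s sheet of $X$ is faulty, which has probability $x$. Condition on this event, and let $J$ be the set of opponents whose sheets of $X$ are faulty.

If $J$ is empty, the outcome before the repair is $\rho^i_t$. By (3), every outcome that the review can issue is at least as good for $i$.

If $J$ is nonempty, the repair changes the penalised agent from a uniform member of $J\cup\{i\}$ to a uniform member of $J$. By (3), this gains at least $\ell/(|J|+1)\ge\ell/n$.

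The probability that $J$ is nonempty is at least $\max_{j\ne i}x_j(X)\ge y/n$. So the gain in the review is at least $\ell xy/n^2$.

*The total.* Conditional on reaching Step 2, the gain is at least
$$2^{-k}x\Big[\frac{\kappa\ell}{n^2}\,y+\frac{1-\kappa}{M}\Big(\frac\ell2-2r^2y\Big)\Big]\ \ge\ 2^{-k}x\,\frac{\ell}{4M},$$
because $\kappa\ell/n^2\ge2r^2/M$. The probability of reaching Step 2 is at least $1/2$ and is unaffected by the repair. This proves (II). ∎

### A.5 Proof of Lemma 9

Let $X=R_k$. We carry out the repair in two stages: first on the sheets used outside sessions, then on the sheet used in a spot check.

For $k\ge1$, the first stage affects Gift$(k,i)$ and Review$(k)$. By (4), (7) and (8), it loses at most $(\beta+\kappa)r2^{-k}x$.

For $k=0$, it affects the attempts and the gifts that follow them. An attempt of rank $h$ and its gift use at most $h$ simulated sheets and one real sheet of $R_0$ from $i$. So the loss is at most
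$$n\sum_hg_h(h+L)\,x\ \le\ n\beta(6+2L)\,x\ \le\ \kappa rx.$$

In both cases the first stage loses at most $2\kappa r2^{-k}x$, against arbitrary opponents. The second stage affects only sessions of rank $k+1$, so it loses at most $2^{-k-1}x$. Since $2\kappa r\le1/2$, this proves (I).

Now let all programs be remaining ones. In every session of rank $k+1$, everybody backs $t$ and obeys. Player $i$ is spot-checked with probability $\ell/n$. If its sheet is faulty, the repair changes the outcome from $\rho^i_t$ to $\mu_t$, which gains at least $\ell$ by (3). The second stage therefore gains at least
$$\frac12\cdot2^{-k-1}(1-\kappa)\cdot\frac\ell n\cdot\ell x\ \ge\ \frac{\ell^2}{8n}\,2^{-k}x=4\kappa r\,2^{-k}x.$$
The net gain is at least $2\kappa r2^{-k}x$. Since $M\ge1/\kappa$, this proves (II). ∎

### A.6 Proof of Proposition 10

Let both players intend to use a program that answers Hare on every action screen. Such a program always earns $0$, and no program earns more than $0$ against it. It suffices to find, for each player's opponent, a full-support tremble distribution $\tau$ against which no program earns more than $0$. The intended profile is then an equilibrium for all values of the $\eta_i$, and hence perfect.

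Let $\tau^0$ choose the answer distribution on each screen independently and uniformly from the simplex. It has full support.

If the device is not absentminded, take $\tau=\tau^0$. The opponent's real screen has not been shown to it before. Conditional on the seed and all simulations, its real action is therefore uniform and independent of the player's own. Every program earns $0$.

Now suppose that the depth is at most $D$. For a program $\sigma$, let $\bar\sigma$ play Stag with probability $1/4$ on every action screen, and agree with $\sigma$ on all other screens. Let $\tau$ draw $\sigma$ from $\tau^0$, keep it with probability $4^{-D-1}$, and otherwise replace it by $\bar\sigma$. This distribution has full support.

Fix the player's own program and $\sigma$. Let $p$ be the probability that the player's real action is Stag against $\bar\sigma$. Its payoff against $\bar\sigma$ is $-p/2$. Each history of simulations is at most $4^D$ times as likely against $\sigma$ as against $\bar\sigma$, so its payoff against $\sigma$ is at most $4^Dp$. The average is at most
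$$-\tfrac34\cdot\tfrac p2+\tfrac p4\le0.$$
Integrating over $\sigma$ completes the proof. ∎

### A.7 Proof of Proposition 11

A program now assigns an answer distribution to each pair of a screen and a cue, and repairs are made at every cue. Since $Q_i$ has full support, $x_i(X)=0$ holds exactly when the program is correct on $X$ for all cues. Such a program is therefore also correct in reality. The preceding arguments were written for general $L$, so it remains to verify $(*)$.

Give each entry of a real sheet an independent cue. This does not affect the action taken, since only one entry is read. Let $p_a$ be the probability of disobeying order $a$ in reality. In simulation, this probability is at least $p_a/L$.

The function $\psi(\xi)=1-\prod_a(1-\xi p_a)$ is concave on $[0,1]$ and satisfies $\psi(0)=0$. A real sheet disobeys with probability $\psi(1)$, and a simulated sheet with probability at least $\psi(1/L)\ge\psi(1)/L$. This is $(*)$. ∎
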